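\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\unif}{{\sf Unif}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\uPi}{\overline{\Pi}}

\title{The fiducial--inferential model connection, \\ without Haar measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For group-invariant models, Martin (2023) identified the fiducial distribution as a maximal member of the credal set of the possibilistic inferential model. His proof expresses both solutions through a density with respect to Haar measure and then matches quantiles. Here I give a proof that computes neither solution. A single group element carries the observed data and a fiducial draw to simulated data and the parameter that generated them. The two pairs therefore have the same relative likelihood, and the theorem reduces to the probability integral transform. The argument also settles the role of a no-ties condition that the original proof uses tacitly: the fiducial distribution is always a most diffuse member of the credal set, and it is maximal whenever any distribution is.
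\end{abstract}

\section{Introduction}
\label{S:intro}

Ever since \citet{fisher1930}, statisticians have looked for ways to quantify uncertainty about a parameter without a prior. The fiducial argument answers with a probability distribution, and \citet{fraser1961} gave it a precise form for models generated by a group of transformations. The {\em inferential model} (IM) framework of \citet{martin.liu.2013} answers with an imprecise probability, which in its current form is a possibility measure built from the relative likelihood. The main theorem of \citet[][Theorem~1]{martin2023} links the two. In an invariant model, the fiducial distribution is a {\em maximal} member of the set of probabilities that the IM dominates.

That proof has several stages. It quotes a factorization of the data's density with respect to left Haar measure \citep[][Corollary~6.64]{schervish1995} and obtains from it a pivot and the fiducial distribution. It then derives a formula for the relative likelihood, rewrites the IM in terms of the factored density, and finishes with a quantile calculation. Later versions of the theorem \citep[Theorem~3 in each of][]{martin2025, martin.prim.williams} keep the Haar-measure framework. Most recently, \citet{raner2026} obtained the same conclusion for smooth, invertible data-generating equations on Euclidean spaces, when the IM is specified from the outset by an exactly calibrated contour on the auxiliary variable.

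My purpose is to replace those stages by one identity. If $Z$ is the model's noise, $x$ is the observed data, and $\Theta$ solves the fiducial equation $x = \Theta Z$, then the relative likelihood $R$ satisfies
\[ R(\theta Z, \theta) = R(x, \Theta) \quad \text{for every $\theta$}. \]
The IM is defined by the distribution function of the left-hand side, and the theorem asks what happens when that function is applied to the right-hand side. So the theorem is about a random variable plugged into its own distribution function.

The device behind this identity is not mine. That invariant functions have the same fiducial and conditional sampling expectations goes back to \citet{hora.buehler.1966}, who worked with Haar measure. The closest precedent is \citet[][Eqs.~1 and 7]{taraldsen.lindqvist.2013}, who avoid Haar measure by substituting the fiducial equation into an invariant loss in order to find optimal equivariant decisions. What I add is that the same substitution, made in the relative likelihood, proves Martin's theorem directly from the definitions. No result from any of these papers is assumed below.

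After recalling the definitions in Section~\ref{S:background}, I give the proof in Section~\ref{SS:main}. One correction to the statement is unavoidable. The last step of the original proof requires the relative likelihood to have no ties, and the theorem as printed can fail when it has them. Section~\ref{S:ties} shows that in this case no distribution at all is maximal, so the proof here covers every case in which the printed conclusion is true.

\section{Background}
\label{S:background}

\subsection{Problem setup}
\label{SS:setup}

The data $X \in \XX$ has distribution $\prob_\theta$ and density $p_\theta$, for some $\theta \in \TT$. The {\em relative likelihood} is
\[ R(x,\theta) = \frac{p_\theta(x)}{\sup_{\vartheta \in \TT} p_\vartheta(x)}. \]
As the IM construction requires, I take $R$ to be measurable in each argument and consider observations $x$ for which the denominator is positive and finite.

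\subsection{Inferential models}
\label{SS:im}

Let $U$ be an ancillary statistic with observed value $u$. The conditional IM of \citet{martin2023} has {\em contour}
\begin{equation}
\label{eq:contour}
\pi_x(\theta) = \prob_\theta\{ R(X,\theta) \leq R(x,\theta) \mid U=u \}, \quad \theta \in \TT,
\end{equation}
and possibility measure $\uPi_x(A) = \sup_{\theta \in A} \pi_x(\theta)$, with $\sup \varnothing = 0$. Its {\em credal set} $\cred(\uPi_x)$ consists of the probabilities $\Q$ on $\TT$ such that $\Q(A) \leq \uPi_x(A)$ for all measurable $A$. Write $A_\alpha = \{\theta: \pi_x(\theta) \leq \alpha\}$ for the contour's lower level sets.

\begin{defn}[\citealp{martin2023}]
\label{def:max}
A probability $\Q$ on $\TT$ is a {\em maximal} member of $\cred(\uPi_x)$ if $\Q(A_\alpha) = \alpha$ for every $\alpha \in [0,1]$.
\end{defn}

The inequalities $\Q(A_\alpha) \leq \alpha$ are already enough for membership in $\cred(\uPi_x)$, because any $A$ is contained in $A_\alpha$ with $\alpha = \uPi_x(A)$.

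The only fact needed from probability theory is the {\em probability integral transform}: if a real random variable $S$ has distribution function $F$, then
\begin{equation}
\label{eq:pit}
\prob\{F(S) \leq \alpha\} \leq \alpha, \quad \alpha \in [0,1],
\end{equation}
with equality for all $\alpha$ if and only if $S$ has no atoms.\footnote{The set $I=\{s: F(s) \leq \alpha\}$ is empty, a lower half-line, or $\RR$, so $\prob(S \in I) = \sup_{s \in I} F(s) \leq \alpha$. If $S$ has no atoms, then $F$ takes every value in $(0,1)$ and the supremum equals $\alpha$. If $S$ has an atom, then so does $F(S)$, which is therefore not uniform.}

\section{The connection, by substitution}
\label{S:connection}

\subsection{Invariant models}
\label{SS:invariant}

Let $\G$ be a group with identity $e$ that acts on $\XX$, and give it a $\sigma$-algebra for which translations and inversion are measurable. As in \citet{martin2023}, the parameter space is $\TT=\G$, on which $\G$ acts by left multiplication.

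\begin{asmp}
\mbox{}
\begin{itemize}
\item[B1.] The model is invariant: if $X \sim \prob_\theta$, then $gX \sim \prob_{g\theta}$, and there is a multiplier $\chi > 0$ such that $p_\theta(x) = p_{g\theta}(gx) \, \chi(g)$ for all $x$, $\theta$, and $g$.
\item[B2.] There is a bijection $t: \XX \to \G \times \UU$, measurable in both directions and written $t(x) = (g_x,u_x)$, such that $t(gx) = (g g_x, u_x)$.
\end{itemize}
\end{asmp}

Thus $u_x$ labels the orbit of $x$, and $U=u_X$ is the ancillary statistic in \eqref{eq:contour}. These conditions are a subset of those in \citet[][Sec.~3.1]{martin2023}. There it is also assumed that $\G$ is locally compact, with left and right Haar measures $\lambda$ and $\rho$, and that $t(X)$ has a density with respect to a product measure $\lambda \times \mu$.

\subsection{The two solutions}
\label{SS:solutions}

Fix $x$ and put $u=u_x$. Both solutions are defined in terms of the conditional distribution of the data on the observed orbit $\{U=u\}$, so I take that distribution as given. (Under Martin's additional assumptions, it is obtained by normalizing a density.) Let $Z$ be a random point on this orbit, distributed as $X$ given $U=u$ under $\prob_e$. I'll write $\prob$ for probabilities concerning $Z$.

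Multiplication by $\theta$ carries $\prob_e$ to $\prob_\theta$ and leaves $U$ unchanged, so $\theta Z$ is distributed as $X$ given $U=u$ under $\prob_\theta$. The IM's contour \eqref{eq:contour} is therefore
\begin{equation}
\label{eq:im}
\pi_x(\theta) = \prob\{ R(\theta Z, \theta) \leq R(x,\theta) \}.
\end{equation}
The {\em fiducial distribution} $\Q_x$ is the distribution of the solution $\Theta$ to
\begin{equation}
\label{eq:fid}
x = \Theta Z.
\end{equation}
By B2 there is exactly one solution, namely $\Theta = g_x H^{-1}$ with $H = g_Z$. This is the construction in \citet[][Sec.~3.2]{martin2023}, and $H$ is the pivot used there.

\subsection{Main result}
\label{SS:main}

Say that there are {\em ties} if, for some $\theta$, the distribution of $R(X,\theta)$ given $U=u$ under $\prob_\theta$ has an atom, i.e., if $R(\theta Z, \theta)$ has an atom.

\begin{thm}
\label{thm:main}
Under the Model Assumptions, for each fixed $x$, the fiducial distribution $\Q_x$ belongs to $\cred(\uPi_x)$. It is a maximal member, i.e.,
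\[ \Q_x\{\pi_x(\Theta) \leq \alpha\} = \alpha \quad \text{for all $\alpha \in [0,1]$}, \]
if and only if there are no ties.
\end{thm}

\begin{proof}
The multiplier in B1 cancels from the relative likelihood:
\[ R(gx, g\theta) = \frac{p_{g\theta}(gx)}{\sup_{\vartheta} p_{g\vartheta}(gx)} = R(x,\theta), \quad g,\theta \in \G. \]
By \eqref{eq:fid}, the element $g = \theta\Theta^{-1}$ carries the pair $(x,\Theta)$ to $(\theta Z, \theta)$. Hence
\begin{equation}
\label{eq:key}
R(\theta Z, \theta) = R(x,\Theta) =: S \quad \text{for every $\theta$}.
\end{equation}
If $F$ is the distribution function of $S$, then \eqref{eq:im} reads $\pi_x(\theta) = F\{R(x,\theta)\}$ for every $\theta$. So $\pi_x(\Theta) = F(S)$, and both claims follow from the probability integral transform \eqref{eq:pit}.
\end{proof}

The identity \eqref{eq:key} holds for each realization of $Z$, which is why the distribution of $Z$ never has to be calculated. Also, the only property of $R$ that was used is its invariance, so any other invariant ranking function would serve equally well.

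The fiducial distribution is often presented as the posterior under the right Haar prior. The proof has no need for that description, but it takes only a few lines to confirm that it names the same $\Q_x$. Under Martin's additional assumptions, let $f$ be the density of $t(X)$ under $\prob_e$. Since $\lambda$ is left invariant, the likelihood is $\theta \mapsto f(\theta^{-1}g_x,u)$, while $H$ has $\lambda$-density proportional to $f(\cdot,u)$. The map $h \mapsto g_x h^{-1}$ has inverse $\theta \mapsto \theta^{-1}g_x$, and it sends $\lambda$ to $A \mapsto \lambda(A^{-1}g_x)$, which is a right Haar measure and hence a multiple of $\rho$. Therefore
\[ \Q_x(d\theta) \propto f(\theta^{-1}g_x,u) \, \rho(d\theta), \]
and Theorem~\ref{thm:main} applies to this Bayes solution too. Likewise, Martin's explicit formula for the contour is \eqref{eq:im} with the invariant ranking function $f(\theta^{-1}g_x,u_x)$, so the proof is unchanged if that formula is taken as the definition.

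\subsection{Example}
\label{SS:example}

The normal model shows \eqref{eq:key} at work in a group whose left and right Haar measures differ. For a sample of size $n \geq 2$ with mean and standard deviation $\theta = (\xi,\sigma)$, let $x=(m,s)$ be the maximum likelihood estimate, which is sufficient. The group acts by $\theta z = (\xi + \sigma z_1, \sigma z_2)$ and there is a single orbit. The noise has independent components, with $n^{1/2}Z_1$ standard normal and $nZ_2^2$ chi-square with $n-1$ degrees of freedom. Here
\[ R(x,\theta) = \Bigl(\frac{s}{\sigma}\Bigr)^n \exp\Bigl[ -\frac{n}{2} \Bigl\{ \frac{(m-\xi)^2 + s^2}{\sigma^2} - 1 \Bigr\} \Bigr] \quad \text{and} \quad \Theta = \Bigl( m - \frac{s Z_1}{Z_2}, \, \frac{s}{Z_2} \Bigr). \]
Whether one replaces $x$ by $\theta Z$ or $\theta$ by $\Theta$, the result is
\[ S = Z_2^n \exp\{ -\tfrac{n}{2} (Z_1^2 + Z_2^2 - 1) \}. \]
For fixed $Z_2$, this is strictly decreasing in $Z_1^2$. So $S$ has no atoms and $\Q_x$ is maximal.

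\section{What if there are ties?}
\label{S:ties}

The statement in \citet{martin2023} does not mention ties. They are excluded in the last line of its proof, where the probability of not exceeding an $\alpha$-quantile is set equal to $\alpha$. His assumptions do allow them, however. Take a single observation $X \sim \unif(\theta, \theta+1)$, with $\G = (\RR,+)$. Then $\pi_x$ is the indicator of the interval $(x-1,x)$ and $\Q_x$ is uniform on that interval, so $\Q_x(A_\alpha) = 0$ for all $\alpha < 1$.

The fiducial distribution is not at fault here. With or without ties, it puts as much mass on each of the contour's lower level sets as the credal set permits.

\begin{prop}
\label{prop:ties}
Under the Model Assumptions, for each fixed $x$,
\[ \Q_x(A_\alpha) = \uPi_x(A_\alpha) = \max\{ \Q(A_\alpha): \Q \in \cred(\uPi_x) \}, \quad \alpha \in [0,1]. \]
In particular, if $\cred(\uPi_x)$ has any maximal member, then $\Q_x$ is one and there are no ties.
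\end{prop}

\begin{proof}
By \eqref{eq:im} and \eqref{eq:key},
\begin{equation}
\label{eq:transform}
\pi_x(\theta) = \Q_x(\{\vartheta: R(x,\vartheta) \leq R(x,\theta)\}).
\end{equation}
So $\pi_x$ is a non-decreasing function of $R(x,\cdot)$, and when $\theta \in A_\alpha$ the set on the right lies inside $A_\alpha$. Taking the supremum over such $\theta$ gives $\uPi_x(A_\alpha) \leq \Q_x(A_\alpha)$. Both equalities follow, since $\Q_x \in \cred(\uPi_x)$. If some $\Q$ is maximal, then $\alpha = \Q(A_\alpha) \leq \uPi_x(A_\alpha) \leq \alpha$. Hence $\Q_x(A_\alpha)=\alpha$ for all $\alpha$, and Theorem~\ref{thm:main} rules out ties.
\end{proof}

Equation \eqref{eq:transform} says that the IM is a probability-to-possibility transform \citep{dubois.etal.2004} of the fiducial distribution. \citet{martin2025} gives this representation in terms of the right Haar posterior density. Also, setting $\alpha = \pi_x(\theta)$ in Proposition~\ref{prop:ties} yields
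\[ \Q_x\{\pi_x(\Theta) \leq \pi_x(\theta)\} = \pi_x(\theta), \quad \theta \in \TT. \]
\citet{martin2023} notes this tail property as a consequence of maximality, and \citet{martin.patel.2026} adopt it as their definition of an inner probabilistic approximation. With that definition in place of Definition~\ref{def:max}, the theorem holds with no condition on ties.

\section{Conclusion}
\label{S:discuss}

In an invariant model, the IM holds the parameter fixed and simulates data, while the fiducial argument holds the data fixed and simulates a parameter. When both are driven by the same noise, they produce the same value of the relative likelihood, and this is all that Martin's theorem needs. Haar measure, the density factorization, and the explicit formulas for the two solutions remain useful for computation and for the Bayesian interpretation, but the connection itself does not depend on them.

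The proof also shows why the agreement is limited. It matches the distribution of one real-valued quantity, and so it concerns the level sets of that quantity. It makes no claim that fiducial probabilities of other hypotheses are calibrated, which is consistent with the warnings about marginalization in \citet{martin2023}.

\end{document}
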